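# Sellers Out of Reach: The Gap Between Posted Prices and Bidding When Costs May Exceed the Budget

Claude

*Autonomous unpublished manuscript*

A buyer with budget $B$ and a public nondecreasing submodular utility meets $n$ sellers in random order. Bidding mechanisms are constant-competitive in this market. So are posted prices, provided that no seller's cost exceeds $B$. We show that this proviso is essential for posted prices, and we determine what they achieve without it.

With unrestricted costs, the optimal competitive ratio of posted prices is $\Theta(\sqrt n)$. If the buyer knows that some optimal solution uses only sellers of cost at most $B/k$, the optimal ratio is $n^{k/(2k^2-k+1)}$ for each fixed $k$, up to polylogarithmic factors. For absolute constants $c,C>0$, it is $n^{\Theta(1/k)}$ when $k\le c\sqrt{\log n}$, and constant when $k\ge C\sqrt{\log n}$. The lower bounds use additive utilities with widely spread values. When positive values lie within a factor $h$ and $n\ge\log^2h$, the ratio for fixed $k$ is $(\log h)^{1/(2k-1)}$ up to powers of $\log\log h$, and the threshold moves to $\Theta(\sqrt{\log\log h})$.

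## 1. INTRODUCTION

A buyer who recruits workers one at a time can ask each for a bid, or she can name a price. Naming a price is simpler but reveals little. A refusal does not say whether the worker wanted slightly more or was never within reach, and every acceptance uses up money.

Badanidiyuru, Kleinberg and Singer [2012] asked whether this loss of information matters in the budget feasibility framework of [Singer 2010]. For submodular utilities and random arrival order, they gave an $O(1)$-competitive bidding mechanism and an $O(\log n)$-competitive posted price mechanism. Charalampopoulos et al. [2025] then obtained a constant with posted prices, and Charalampopoulos, Fotakis and Tolias [2026] reduced it to 1046. The question has therefore been regarded as settled in favor of posted prices.

These posted price guarantees must be read under the convention that every cost is at most the budget $B$. For example, the first mechanism offers $B$ to the agent chosen by the rule of [Dynkin 1963] and counts on her acceptance. The second starts from the premise that no single agent is worth more than the optimum. With bids the convention is free, since unaffordable agents identify themselves. With posted prices they are hidden, and the buyer must pay to discover which range of values she can afford. This leads to our question:

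*If some sellers may be out of reach, how many hires must the budget cover before posted prices catch up with bidding?*

### 1.1. Posted Prices with Unrestricted Costs

Our first result shows that all three posted price guarantees above need a restriction on the costs.

**THEOREM. [INFORMAL:]** *With unrestricted costs and random arrival order, the optimal competitive ratio of posted prices is $\Theta(\sqrt n)$, both for additive and for nondecreasing submodular utilities. The optimal ratio with bids is $\Theta(1)$.*

This separation is short to prove, because one acceptance can exhaust the budget. The main work is to understand a buyer who can afford to learn from several acceptances. Say that a market has *granularity* $k$ if some optimal solution consists of agents costing at most $B/k$ each. The other agents are unrestricted, so every market has granularity 1.

**THEOREM. [INFORMAL:]** *In random-order markets of known granularity $k$, with additive or nondecreasing submodular utility, the optimal ratio of posted prices for $k=1,2,3,4,\dots$ is*
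$$n^{1/2},\quad n^{2/7},\quad n^{3/16},\quad n^{4/29},\quad\dots,\quad n^{k/(2k^2-k+1)},$$
*up to polylogarithmic factors for each fixed $k$. The granularity needed for a constant ratio is $\Theta(\sqrt{\log n})$.*

The transition is abrupt. Changing $k$ by a constant factor takes the ratio from $2^{\Omega(\sqrt{\log n})}$ to $O(1)$. The same bounds hold in arbitrary markets if the mechanism is given $k$ times the budget of the benchmark. Polynomial gaps require widely spread values, and we also determine the dependence on the spread. For polynomially bounded values and $k=1$, the gap is $(\log n)^{1-o(1)}$.

All of these results come from one game, in which the buyer must hire the best member of a hidden set of willing agents using at most $k$ hires. The main technical step is a lower bound for this game. We surround the best willing agent with nested layers of worse ones and show that an adaptive buyer can rarely pass a layer without hiring from it.

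Secretary and hiring problems with refusals have been studied when agents accept independently with known probabilities [Smith 1975; Purohit et al. 2019; Perez-Salazar et al. 2021]. Here the willing set is adversarial. Keeping the best of several hires, without refusals, is studied in [Ezra et al. 2018]. Balkanski et al. [2022] ruled out a constant ratio for deterministic posted prices that choose the order of sellers; our bounds cover randomized mechanisms and random order. The closest lower bound is the $\Omega(\log h/\log\log h)$ bound of [Babaioff et al. 2011] for selling one item with values in $[1,h]$. The case $k=1$ of our Theorem 2.2 is essentially its procurement analogue.

### 1.2. Organization of the Paper

Section 2 gives the model and the formal theorems. Section 3 develops strategies for the hiring game, and Section 4 turns them into mechanisms. Section 5 proves the lower bounds. Section 6 lists open questions.

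## 2. DEFINITIONS

### 2.1. Model

There are $n\ge2$ agents with private costs $c_i\ge0$, arriving in uniformly random order. The buyer has a budget $B>0$ and a public nondecreasing submodular utility $f$ with $f(\emptyset)=0$. We write $v_i=f(\{i\})$, $f(i\mid S)=f(S\cup\{i\})-f(S)$ and $c(S)=\sum_{i\in S}c_i$. The *spread* is the ratio between the largest and smallest positive $v_i$. We use $\log$ for the binary logarithm.

For an integer $k\ge1$, let
$$OPT_k=\max\{f(S):\ c(S)\le B,\ \ c_i\le B/k\text{ for all }i\in S\}.$$
The usual benchmark is $OPT=OPT_1$. A market has *granularity* $k$ if $OPT_k=OPT$.

### 2.2. Mechanisms

A posted price mechanism either skips an arriving agent or offers her a price no larger than the remaining budget. She accepts exactly when the price covers her cost, and is then irrevocably hired and paid. Such mechanisms may be randomized. They are universally truthful, individually rational and budget feasible. A mechanism is $\rho$-competitive if its expected utility is at least $OPT/\rho$.

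For comparison, [Badanidiyuru et al. 2012, Theorem 5.1] gives a universally truthful, budget feasible, $O(1)$-competitive bidding mechanism for this class of utilities and arrivals. It applies to unrestricted costs if agents who bid above $B$ are treated as worthless.

Let $\rho(n,k)$ be the optimal ratio of a posted price mechanism that knows $k$, over markets of granularity $k$. Put
$$\gamma_k=\frac{k}{2k^2-k+1}.$$

**THEOREM 2.1.** *There is an absolute constant $C$ such that:*

*(a) $\rho(n,1)=\Theta(\sqrt n)$.*

*(b) For each fixed $k$, $\rho(n,k)=n^{\gamma_k}(\log n)^{\pm O(k)}$.*

*(c) If $k\le\sqrt{\log n}/32$, then $\rho(n,k)=n^{\Theta(1/k)}$. If $k\ge C\sqrt{\log n}$, then $\rho(n,k)=O(1)$.*

**THEOREM 2.2.** *Restrict further to markets of spread at most $h$, where $h$ is sufficiently large and $n\ge\log^2h$. For each fixed $k$, the optimal ratio is $(\log h)^{1/(2k-1)}(\log\log h)^{\pm O(k)}$. For absolute constants $c,C>0$, it is $(\log h)^{\Theta(1/k)}$ if $k\le c\sqrt{\log\log h}$, and $O(1)$ if $k\ge C\sqrt{\log\log h}$.*

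Our mechanisms run in polynomial time with value queries and compete with $OPT_k$ in every market. Our lower bounds use additive utilities and compare only with a single agent of cost $B/k$. The optimum for budget $B/k$ lies between these two benchmarks. Hence both theorems also describe a $k$-fold budget augmentation with no granularity assumption.

### 2.3. The Hiring Game

Agents sit on the $N=2^D$ leaves of a complete binary tree, $D\ge1$. The leaves have height 0 and are numbered in increasing order from left to right. A leaf may hold several agents. A hidden nonempty set of agents is *willing*, and $x$ denotes the rightmost leaf holding a willing agent.

Agents arrive in random order. The player sees the leaf of each arrival and may *invite* her. An invited agent is hired if she is willing and refuses otherwise. The player may hire at most $k$ agents, and *wins* by hiring an agent on $x$.

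For the upper bounds we give the agents independent uniform arrival times in $[0,1]$, as in [Bruss 1984]. A mechanism simulates this by sorting $n$ uniform samples and assigning them to successive arrivals.

## 3. STRATEGIES FOR THE HIRING GAME

Both of our strategies use the following routine. Repeated one-directional search at finer and finer resolution is a familiar device in pricing [Kleinberg and Leighton 2003].

> **SWEEP$(u,e,I)$**, for a node $u$ of height $g\ge e$ and a time interval $I$
>
> 1. Cut $I$ into $2^{g-e}$ equal slots. Assign them to the height-$e$ descendants of $u$, from right to left.
> 2. During each slot, invite exactly the arrivals under its node.
> 3. Stop at the first hire.

### 3.1. A Fixed Number of Hires

**THEOREM 3.1.** *There is a strategy with $k$ hires that wins with probability at least*
$$2^{-k}(4k)^{-k-1}(D+1)^{-2k}\cdot\max\{N^{-1/(2k-1)},\ (\mu N)^{-\gamma_k}\},$$
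*where $\mu$ bounds the number of agents per leaf. For $k=\mu=1$, there is a strategy that wins with probability $\Omega(N^{-1/2})$.*

A *plan* is a sequence of integers $D=g_0\ge e_1\ge g_1\ge\dots\ge e_k\ge g_k=0$.

> **Following a plan**
>
> Cut $[0,1]$ into equal intervals $I_1,\dots,I_k$, and let $u$ be the root. For $i=1,\dots,k$:
>
> 1. Run SWEEP$(u,e_i,I_i)$. If nobody is hired, quit.
> 2. Replace $u$ by the hired agent's ancestor of height $g_i$.

Let $u_g$ be the height-$g$ ancestor of $x$, and let $a(g)\ge1$ count the willing agents under it. Step $i$ of the plan bets that its hire lies under $u_{g_i}$. Its *quality* is
$$q_i=\frac{a(g_i)}{\max\{2^{g_{i-1}-e_i},\,a(e_i)\}}\le1.$$

**LEMMA 3.2.** *A plan wins with probability at least $(4k)^{-k-1}\prod_iq_i$.*

PROOF. Put $\theta_i=q_i/(2k\,a(g_i))$. The slot of $u_{e_i}$ in SWEEP$(u_{g_{i-1}},e_i,I_i)$ has length at least $\theta_i$. Let $T_i$ be its initial segment of that length. Let $r$ be the first index $i\ge1$ with $a(g_i)<2k$, or $r=k$ if there is none.

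Consider tuples $(y_1,\dots,y_r)$ of distinct willing agents, with $y_r$ on $x$ and $y_i$ under $u_{g_i}$ for $i<r$. Their number is at least
$$a(0)\prod_{i<r}\frac{a(g_i)}2\ \ge\ \frac{a(g_r)}{2k}\prod_{i<r}\frac{a(g_i)}2.$$

For each tuple, consider the event that, for every $i\le r$, agent $y_i$ arrives in $T_i$ and no other willing agent under $u_{e_i}$ does. Since $\sum_ia(e_i)\theta_i\le1/2$, this event has probability at least $\frac12\prod_{i\le r}\theta_i$. The events of different tuples are disjoint.

Nobody to the right of $x$ is willing. So on such an event, by induction, sweep $i$ starts from $u_{g_{i-1}}$ and hires $y_i$, and the player wins. Summing over tuples gives at least $(4k)^{-r-1}\prod_{i\le r}q_i$. □

**LEMMA 3.3.** *Some plan has $\prod_iq_i\ge2^{-k-\Delta}$, where $\Delta\le\min\{D/(2k-1),\ \gamma_k(D+\log\mu)\}$.*

PROOF. Set $d_0=D$. For $j\ge1$, let $\tau_j$ be the largest integer $\tau\in[0,d_{j-1}]$ with $a(d_{j-1}-\tau)\ge2^\tau$, and set $d_j=d_{j-1}-\tau_j$. Then
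$$a(d_j)\ge2^{\tau_j},\qquad\text{and}\qquad a(d_j-1)<2^{\tau_j+1}\ \text{ if }d_j>0.\tag{1}$$
Among the differences $\tau_j-\tau_{j+1}$ with $1\le j\le2k-2$, take the $k-1$ largest. Call their indices $l_1<\dots<l_{k-1}$, and put $l_0=0$. Set $g_i=d_{l_i}$ for $i<k$, and $g_k=0$.

To choose $e_i$, let $j=l_{i-1}+1$, so that $g_{i-1}=d_{j-1}$ and $g_i\le d_j$.

- If $g_i=d_j$, take $e_i=d_j$. Then $q_i=1$ by (1). For $i<k$, this case requires $l_i=j$ or $\tau_{l_i}=0$.
- Otherwise take $e_i=d_j-1$. Then $q_i\ge a(g_i)2^{-\tau_j-1}$ by (1).

In both cases, $q_i\ge2^{\tau_{l_i}-\tau_j-1}$ if $i<k$, and $q_i\ge2^{-\tau_j-1}$ if $i=k$. The product is therefore at least $2^{-k-\Delta}$, where
$$\Delta=\tau_1-\sum_{i=1}^{k-1}(\tau_{l_i}-\tau_{l_i+1}).$$

Take any $\omega_1,\dots,\omega_{2k-2}\in[0,1]$ with sum $k-1$, and put $\omega_0=1$, $\omega_{2k-1}=0$. By the choice of the $l_i$,
$$\Delta\le\tau_1-\sum_{j=1}^{2k-2}\omega_j(\tau_j-\tau_{j+1})=\sum_{j=1}^{2k-1}(\omega_{j-1}-\omega_j)\tau_j.\tag{2}$$
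Since $\sum_j\tau_j\le D$, the weights $\omega_j=1-j/(2k-1)$ give the first bound.

For the second bound, $a(g)\le\mu2^g$ and (1) give $\tau_j\le d_j+\log\mu$. Equivalently, $2\tau_j\le d_{j-1}+\log\mu$. This settles $k=1$. For $k\ge2$, take $\omega_j=1-\gamma_kj$ for $j\le2k-3$, and $\omega_{2k-2}=2\gamma_k/k$. These weights lie in $[0,1]$ and sum to $k-1$, because $1/\gamma_k=2k-1+1/k$. Now (2) yields
$$\frac{\Delta}{\gamma_k}\le\sum_{j=1}^{2k-2}\tau_j+\Big(1-\frac1k\Big)\tau_{2k-2}+\frac1k\cdot2\tau_{2k-1}\le\sum_{j=1}^{2k-2}\tau_j+d_{2k-2}+\log\mu=D+\log\mu.\qquad\square$$

There are at most $(D+1)^{2k}$ plans, so following a uniformly random one proves the first claim of Theorem 3.1. For $k=\mu=1$, the plan with $e_1=\lfloor D/2\rfloor$ has quality at least $2^{-\lceil D/2\rceil}$, which proves the second.

### 3.2. Many Hires

**THEOREM 3.4.** *For every $k$ there is a strategy that wins with probability $2^{-O(1+D/k)}$. For an absolute constant $C_0$, it wins with probability at least $1/4$ whenever $k\ge C_0\sqrt D$.*

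For $k\le3$, guess $x$ uniformly and invite only the agents on that leaf. For $k\ge4$, put $r=\lfloor k/2\rfloor$ and $b=\lceil D/r\rceil$, and proceed as follows.

> **Narrow, then climb**
>
> 1. Let $u$ be the root, and cut $[0,1/2]$ into $r$ equal intervals. In each interval, sweep $u$ with $e=\max\{\text{height}(u)-b,0\}$. Move $u$ to the height-$e$ descendant containing the hire, or to the leftmost one if there is no hire. This ends at a leaf $z$.
> 2. After time $1/2$, while hires remain, invite each agent whose leaf is at least $z$ and strictly exceeds the leaves of all agents hired in this step.

The first step leaves only $2^{O(D/k)}k^2$ willing agents to the right of $z$ in expectation. The second step needs about the logarithm of that many hires. The two requirements balance at $k\approx\sqrt D$.

PROOF. The leftmost leaf of $u$ never exceeds $x$, so $z\le x$. Fix a willing agent $o$ on $x$, and condition on her arriving after time $1/2$. This event has probability $1/2$. Let $Y$ count the other willing agents who are strictly to the right of $z$ and arrive after time $1/2$.

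Every leaf to the right of $z$ lies under a node whose slot passed without a hire. There are at most $r2^b$ slots, each of length at least $\theta=1/(2r2^b)$. Suppose that when a slot starts, $\nu$ willing agents other than $o$ under its node have yet to arrive. The slot passes without a hire with probability at most $(1-\theta)^\nu$, and $\nu(1-\theta)^\nu\le1/(2\theta)$. Hence
$$\mathbb E[Y]\le R:=r^24^b.$$

Given the first half, the remaining agents arrive in uniformly random order. If $z=x$, the player wins. Otherwise, Step 2 hires at most one agent on $z$, and at least two hires are available to it. So the player wins whenever $o$ precedes the $Y$ other agents. By Jensen's inequality, this has probability at least $1/(R+1)$.

Next, imagine Step 2 with no limit on hires. It always wins. Each hire to the right of $z$ is a record among $Y+1$ randomly ordered agents, under any fixed ranking that refines the order of the leaves. The expected number of hires is thus at most $2+\ln(R+1)=O(\log k+D/k)$. If $k\ge C_0\sqrt D$ and $C_0$ is large, this is at most $(k-r)/2$. Markov's inequality then gives a conditional winning probability of at least $1/2$.

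Finally, if $k<C_0\sqrt D$, then $R+1=2^{O(D/k)}$. □

## 4. POSTED PRICE MECHANISMS FOR SUBMODULAR MARKETS

Discard the agents of value zero. Place the rest on leaves so that $v_i\ge v_j/2$ whenever the leaf of $i$ is at least that of $j$. Let $\pi(\kappa)$ be the winning probability that a strategy with $\kappa$ hires guarantees on every subset of these agents and every nonempty willing set.

**THEOREM 4.1.** *There is a posted price mechanism with expected utility $\Omega(\pi(k)/k)\cdot OPT_k$. For $k\ge2$, there is also one with expected utility $\Omega(\pi(\lfloor k/2\rfloor))\cdot OPT_k$.*

> **SEARCH-THEN-BUY$(p,\kappa)$**, where $\kappa p\le B/2$
>
> 1. During $[0,1/2]$, play the hiring game with $\kappa$ hires, with time rescaled. An invitation is an offer of $p$. Let $v$ be twice the largest value of a hired agent, and stop if there is none.
> 2. Rescale the remaining time to $t\in(0,1]$, and set $S=\emptyset$. Skip agents with $v_i>v$. Offer any other agent $i$ the price
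> $$\lambda(t)\,f(i\mid S),\qquad\text{where}\quad\lambda(t)=\frac{Bt}{f(S)+v},$$
> and add her to $S$ if she accepts. Stop before any offer that could take the spending of this step above $B/2$.

Step 1 finds the scale of the affordable values. Step 2 uses the linear prices of [Badanidiyuru et al. 2012]. That adaptive linear prices are constant-competitive once this scale is known is due to [Charalampopoulos et al. 2025], and balancing prices against elapsed time appears in [Charalampopoulos et al. 2026]. We prove the version we need, in which Step 1 may succeed only rarely.

**LEMMA 4.2.** *Let $c(O)\le B$, and let every agent in $O$ cost at most $p$. Then SEARCH-THEN-BUY$(p,\kappa)$ has expected utility $\Omega(\pi(\kappa))f(O)$.*

PROOF. Let $V=f(O)>0$. Let $o^*$ be a most valuable agent of cost at most $p$, and let $v^*$ be her value. Let $w_o\le v^*$ be the marginal contributions of the agents of $O$ in a fixed order. They sum to $V$, and submodularity gives $f(T)\ge\sum_{o\in T}w_o$ for $T\subseteq O$. Put $z_o=\max\{0,\ w_o-c_oV/(2B)\}$, so that $\sum_oz_o\ge V/2$.

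For $j\ge1$, let $\ell_j=2^{-j-1}$. Let $Z_j$ be the sum of $z_o$ over the agents of $O$ arriving in the interval $(\ell_j,2\ell_j]$ of Step 2. Then $\mathbb E[Z_j]\ge\ell_jV/4$ and $\mathrm{Var}[Z_j]\le v^*\mathbb E[Z_j]$. By Chebyshev's inequality, $\Pr[Z_j<\ell_jV/8]\le16v^*/(\ell_jV)$. Summing a geometric series shows that, with probability at least $3/4$,
$$Z_j\ge\ell_jV/8\quad\text{for all }j\text{ with }\ell_jV\ge128v^*.\tag{3}$$

With probability at least $1/4$, (3) holds and $o^*$ arrives in the first half. This event depends only on which agents arrive in the second half, and when. Given that information, the first-half times are still independent and uniform. So with probability at least $\pi(\kappa)/4$, the event holds and the game is won. Assume this from now on. Then $v\ge v^*$, so no agent of $O$ is skipped.

We claim that at every time $t$ until Step 2 stops,
$$f(S)+v\ge tV/512.\tag{4}$$
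Choose $j$ with $2\ell_j<t\le4\ell_j$. There are three cases.

- If $\ell_jV<128v^*$, then $v>tV/512$.
- If $\lambda(t')<2B/V$ at some $t'\in(\ell_j,2\ell_j]$, then already at that time $f(S)+v>t'V/2\ge tV/8$.
- Otherwise, let $T$ consist of the agents of $O$ with $z_o>0$ arriving in that interval. Each $o\in T\setminus S$ refused her offer, so $f(o\mid S)\le c_oV/(2B)$. Hence $\sum_{o\in T}w_o\le f(T)\le f(S)+c(T)V/(2B)$. By (3), $f(S)\ge Z_j\ge tV/32$.

This proves (4), which implies $\lambda(t)\le512B/V$ throughout. If Step 2 stops early, then $B/2<(512B/V)(f(S)+v)$. If it does not, (4) applies at $t=1$. Either way, $f(S)+v\ge V/1024$. The utility is at least $\max\{f(S),v/2\}\ge V/3072$. □

PROOF OF THEOREM 4.1. For the second claim, run SEARCH-THEN-BUY$(B/k,\lfloor k/2\rfloor)$.

For the first claim, toss a fair coin. On heads, run SEARCH-THEN-BUY$(B/(2k),k)$. On tails, play the game over the whole horizon with price $B/k$ and $k$ hires. Split a solution attaining $OPT_k$ into the agents $O'$ of cost at most $B/(2k)$ and the rest, $O''$. Heads earns $\Omega(\pi(k))f(O')$ by Lemma 4.2. Since $|O''|<2k$, tails earns at least $\pi(k)f(O'')/(4k)$. Finally, $f(O')+f(O'')\ge OPT_k$. □

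**The upper bounds.** For Theorem 2.1, place one agent per leaf in order of value, so that $N\le2n$ and $\mu=1$. For Theorem 2.2, place agent $i$ on leaf $\lfloor\log(v_i/v_{\min})\rfloor$, so that $N=O(\log h)$. In both cases, combine Theorem 4.1 with Theorem 3.1 for fixed $k$, and with Theorem 3.4 for general $k$.

**Utilities revealed online.** The upper bounds of Theorem 2.1(b,c) also hold if $f$ can be queried only on agents who have arrived. Rank agents by value with fixed tie-breaking. Skip the first half of the period allotted to the game, and place each later agent on the leaf equal to the number of skipped agents ranked below her.

With probability at least $1/4$, the best willing agent of the period is not skipped and the second best, if any, is. The probability that some leaf holds more than $\mu=\lceil\log n\rceil+2$ agents is at most $n2^{-\mu-1}\le1/8$. So with probability at least $1/8$, we obtain a game with $\mu=O(\log n)$ in which a win hires the best willing agent. This is all that the proofs above use.

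## 5. LOWER BOUNDS FOR ADDITIVE MARKETS

In the markets below, willing agents cost $B/k$ and all others cost $2B$. These markets have granularity $k$. An offer below $B/k$ is always refused, and any other offer is accepted exactly by the willing agents. A mechanism is therefore a strategy for the hiring game with $k$ hires. We draw the willing set at random, so it suffices to consider deterministic strategies. When necessary, we pad the market to $n$ agents with unwilling agents of value zero.

### 5.1. The Special Case $k=1$

Give agent $y\in\{1,\dots,n\}$ the value $n^y$. Choose $x$ uniformly, and let the agents $y\le x$ be willing. Fix the arrival order, and let $y_1,y_2,\dots$ be the agents that the strategy would invite if everyone refused.

The strategy hires $x$ only if $x=y_t$ for some $y_t$ smaller than all of $y_1,\dots,y_{t-1}$. Such agents form a decreasing subsequence of the arrival order. By the classical estimate (see [Hammersley 1972]), a decreasing subsequence of length $\ell$ exists with probability at most $\binom n\ell/\ell!\le(e^2n/\ell^2)^\ell$. So the longest one has expected length $O(\sqrt n)$, and $x$ is hired with probability $O(1/\sqrt n)$. Any other hire is worth at most $v_x/n$. This proves the lower bound in Theorem 2.1(a).

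### 5.2. The Hard Distribution

In the market above, one hire reveals too much about $x$. For general $k$ we use several layers of willing agents, each spread over many distance scales.

Each leaf now holds one agent. We identify a node $u$ with its set of leaves. Fix an integer $\alpha\ge1$ and $\beta\in\{1,16\}$, and put
$$J=2k-1,\qquad\Lambda=2^\alpha,\qquad W_j=\Lambda^j,$$
$$m_0=\beta\alpha,\qquad m_j=\beta\alpha j\ \ (j\ge1),\qquad N_j=2^{m_0+\dots+m_j}.$$
For $j\ge1$ we have $N_{j-1}\ge W_j$, because $1+j(j-1)/2\ge j$.

> **The distribution $\mathcal D_j$ on a tree with $N_j$ leaves**
>
> If $j=0$, one uniformly random leaf $x$ is willing. If $j\ge1$:
>
> 1. Choose a uniformly random node $V_{j-1}$ at depth $m_j$, and draw its leaves from $\mathcal D_{j-1}$.
> 2. Wherever the path from the root to $V_{j-1}$ turns right, let $u$ be the left child that it passes. Make each leaf of $u$ willing independently with probability $W_j/(m_j|u|)\le1$.
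> 3. All other leaves are unwilling.

This produces nested nodes $V_j\supset V_{j-1}\supset\dots\supset V_0\ni x$, where $V_j$ is the root and $x$ is uniform. Put $V_{-1}=\emptyset$, and call $V_i\setminus V_{i-1}$ *layer* $i$. For any fixed leaf $y$ and $0\le i\le j$,
$$\Pr_{\mathcal D_j}[\,y\text{ is willing and in layer }i\,]\le W_i/N_j.\tag{5}$$
This is immediate for $i=0$. For $i\ge1$, consider the ancestor $u$ of $y$ at each of the $m_i$ relevant depths. Its sibling contains $x$ with probability $|u|/N_j$, so each depth contributes at most $W_i/(m_iN_j)$.

### 5.3. The Cost of Skipping a Layer

To skip the outer layer, the player must invite a leaf near $x$ before inviting many leaves in the subtrees to its left. The next lemma limits how many invitations can have this property.

**LEMMA 5.1.** *Consider a tree with $N$ leaves, and let $m\ge1$ and $1\le W\le N/2^m$. A fixed subset of the leaves arrives in uniformly random order, and an online rule invites $y_1,y_2,\dots$. Define*
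$$H_t=\frac Wm\sum_u\frac{|u\cap\{y_1,\dots,y_{t-1}\}|}{|u|},$$
*where $u$ ranges over the left children passed at right turns in the first $m$ steps of the path to $y_t$. For an integer $s\ge1$, let $\varphi=\Pr[\mathrm{Bin}(m,1/2)\le2s-2]$. Then*
$$\mathbb E\sum_te^{-H_t}\le N\left(\frac{(m/s)^2+1}{W}+\varphi\ln\frac e\varphi\right).$$

PROOF. Fix $\eta>0$, and put $\sigma=\eta m/(sW)$. Call a node *full* once at least a $\sigma$ fraction of its leaves have been invited. At any moment, the *preferred* child of a node is its left child if that child is full, and its right child otherwise. A *deviation* of a leaf is one of the first $m$ steps of its path that goes to a non-preferred child. We evaluate the deviations of a leaf just before it arrives.

A deviation to the right passes a full left child and contributes at least $\eta/s$ to $H_t$. So an invitation with $H_t<\eta$ has at most $s-1$ right deviations. It therefore has either at least $s$ left deviations, or at most $2s-2$ deviations in all. We count the two kinds separately.

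A left deviation enters a left child $u$ that is not full. At most $\sigma|u|+1$ invitations enter $u$ before it becomes full. Summing over the left children at depths $1,\dots,m$, all invitations together make at most $m\sigma N+2^m$ left deviations. The number of invitations of the first kind is thus at most
$$\frac{m\sigma N+2^m}{s}\le\frac NW\big(\eta(m/s)^2+1\big).$$

At any moment, the nodes at depth $m$ correspond bijectively to the $2^m$ patterns of deviations. So exactly $\varphi N$ leaves have at most $2s-2$ deviations. When $i$ agents remain, the next arrival is such a leaf with probability at most $\min\{1,\varphi N/i\}$. The expected number of invitations of the second kind is thus at most
$$\sum_{i=1}^N\min\{1,\varphi N/i\}\le\varphi N\ln(e/\varphi).$$

Add the two bounds and integrate over $\eta$, using $e^{-H}=\int_0^\infty e^{-\eta}\,\mathbf 1[H<\eta]\,d\eta$. □

We apply the lemma with $(N,m,W)=(N_j,m_j,W_j)$, where $1\le j\le J$.

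- If $\beta=1$, take $s=1$. Then $\varphi=2^{-m_j}=1/W_j$.
- If $\beta=16$, take $s=m_j/8$. Hoeffding's inequality gives $\varphi\le e^{-m_j/8}\le W_j^{-2}$, and so $\varphi\ln(e/\varphi)\le2\sqrt\varphi\le2/W_j$.

In both cases,
$$\mathbb E\sum_te^{-H_t}\le\frac{KN_j}{W_j},\qquad\text{where}\quad K=\begin{cases}4m_J^2&\text{if }\beta=1,\\ 67&\text{if }\beta=16.\end{cases}\tag{6}$$

Let $P(j,\kappa)$ be the largest probability of hiring $x$ under $\mathcal D_j$ with at most $\kappa$ hires. The maximum is over all strategies and all fixed subsets of leaves that arrive. Put $P(-1,\kappa)=1$.

**LEMMA 5.2.** *For $-1\le j\le J$ and $\kappa\ge0$, we have $P(j,\kappa)\le(2K)^\kappa(2/\Lambda)^{j+1-\kappa}$.*

PROOF. The cases $j=-1$ and $\kappa=0$ are immediate. Otherwise, fix a deterministic strategy. Let $y_1,y_2,\dots$ be its invitations if everyone refuses. This sequence depends only on the arrival order. Define two events:

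- $E_{t,i}$: the leaf $y_t$ exists, is willing and lies in layer $i$, and none of $y_1,\dots,y_{t-1}$ outside $V_{i-1}$ is willing.
- $F_t$: the strategy hires $x$ from the remaining arrivals when continued from the history in which $y_1,\dots,y_{t-1}$ refuse and $y_t$ accepts.

The continuation in $F_t$ is defined whether or not that history is the real one. A win implies either $E_{t,0}$ for some $t$, or $E_{t,i}\cap F_t$ for some $t$ and some $i\ge1$.

For $i\ge1$, condition on the arrivals up to $y_t$, on the node $V_{i-1}$, and on the willingness and arrival positions of all leaves outside $V_{i-1}$. These data determine $E_{t,i}$. Given them, the inside of $V_{i-1}$ has distribution $\mathcal D_{i-1}$, and its remaining leaves arrive in uniformly random order. On those leaves, the continuation is a fixed strategy with at most $\kappa-1$ hires. Consequently,
$$\Pr[\text{win}]\le\sum_{i=0}^jQ_i\,P(i-1,\kappa-1),\qquad\text{where}\quad Q_i=\sum_t\Pr[E_{t,i}].$$

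The events $E_{t,j}$ are disjoint, so $Q_j\le1$. For $i<j$, fix the arrival order. The event $E_{t,i}$ requires three things.

1. The node $V_{j-1}$ contains $y_t$. This has probability $N_{j-1}/N_j$.
2. No earlier invitation in layer $j$ is willing. Given item 1, this has probability at most $e^{-H_t}$.
3. The leaf $y_t$ is willing and in layer $i$. Given item 1, this is independent of item 2, and by (5) it has probability at most $W_i/N_{j-1}$.

By (6), $Q_i\le(W_i/N_j)\,\mathbb E\sum_te^{-H_t}\le K\Lambda^{i-j}$. Induction on $\kappa$ now gives
$$P(j,\kappa)\le\sum_{i=0}^jK\Lambda^{i-j}(2K)^{\kappa-1}\Big(\frac2\Lambda\Big)^{i+1-\kappa}=K(2K)^{\kappa-1}\Big(\frac2\Lambda\Big)^{j+1-\kappa}\sum_{i=0}^j2^{i-j}.$$
The last sum is less than 2. □

### 5.4. Completing the Lower Bounds

Draw the willing set from $\mathcal D_J$. Give leaf $y\in\{0,\dots,N_J-1\}$ the value $M^{\lfloor y/N_0\rfloor}$, where $M=k\Lambda^k$. Every willing agent other than $x$ lies to the left of $V_0$ and is worth at most $v_x/M$. By Lemma 5.2 with $J=2k-1$, the value $ALG$ collected by any strategy satisfies
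$$\mathbb E\Big[\frac{ALG}{v_x}\Big]\le P(J,k)+\frac kM\le\varepsilon:=2\Big(\frac{4K}{\Lambda}\Big)^k.\tag{7}$$
Since $OPT\ge v_x$, every mechanism has ratio at least $1/\varepsilon$. The construction uses $N_J=2^{\beta\alpha(2k^2-k+1)}$ agents.

**Theorem 2.1(b).** Take $\beta=1$ and $\alpha=\lfloor\log n/(2k^2-k+1)\rfloor$. Then $\Lambda^k\ge n^{\gamma_k}/2^k$ and $K\le4\log^2n$. Hence
$$\rho(n,k)\ge\frac{n^{\gamma_k}}{2(32\log^2n)^k}.$$

**Theorem 2.1(c).** Take $\beta=16$ and $\alpha=\lfloor\log n/(32k^2)\rfloor$. If $k\le\sqrt{\log n}/32$, then $\alpha\ge32$. Since $4K<2^9$,
$$\rho(n,k)\ge2^{(\alpha-10)k}\ge n^{1/(64k)}\ge2^{\sqrt{\log n}/2}.$$

**Theorem 2.2.** The construction has $L=2^{\beta\alpha k(2k-1)}$ distinct values and at most $L^2$ agents. The logarithm of its spread is at most $L\log M\le2L\log L$. It is therefore admissible whenever $L\le L^*:=\log h/(2\log\log h)$.

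With $\beta=1$ and $\alpha=\lfloor\log L^*/(k(2k-1))\rfloor$, the ratio is at least $(L^*)^{1/(2k-1)}/(2(32\log^2L^*)^k)$. With $\beta=16$ and $\alpha=\lfloor\log L^*/(32k^2)\rfloor$, it is at least $(L^*)^{1/(64k)}$ for $k\le\sqrt{\log L^*}/32$. This completes the proofs of both theorems. □

### 5.5. Extension to Quotas with Affordable Agents

The same obstacle appears when all costs are at most $B$, if hires are limited by quotas.

**PROPOSITION 5.3.** *Fix $k$. Suppose the agents are divided into jobs, and both the mechanism and the benchmark may hire at most $k$ agents per job. There is a family of additive markets, with costs in $\{0,B\}$ and spread at most $n$, on which bidding is $O(1)$-competitive and every posted price mechanism has ratio at least $(\log n)^{1/(2k-1)}/(\log\log n)^{O(k)}$.*

PROOF. Let $h=n^{1/3}$, and take the distribution with $\beta=1$ used for Theorem 2.2. Willing agents now cost 0 and the others cost $B$. Reweight the distribution in proportion to $1/v_x$, and write $\mathbb E'$ for the new expectation. Then (7) becomes $\mathbb E'[ALG]\le\varepsilon\,\mathbb E'[v_x]$. Let the jobs be $\lceil h^2\rceil$ independent copies.

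An offer of $B$ is always accepted, reveals nothing, and can be made at most once. Within one job, the lower offers form a game strategy with $k$ hires, since the other jobs can be simulated. Let $X\ge h^2$ be the sum of $v_x$ over the jobs. A posted price mechanism earns at most $\varepsilon\,\mathbb E'[X]+h\le(\varepsilon+1/h)\,\mathbb E'[OPT]$ in expectation.

On the other hand, $OPT\le2X+h\le3X$. A bidding mechanism can wait until time $1/e$ and then, in each job, hire at price zero the first zero bidder who is more valuable than all earlier zero bidders of that job. This is truthful, and it hires each job's best zero bidder with probability at least $1/e$ [Bruss 1984]. □

## 6. DISCUSSION AND OPEN QUESTIONS

For submodular utilities, posted prices match bidding up to a constant once the buyer knows the scale of the values she can afford. When costs are unrestricted, learning that scale with constant probability takes $\Theta(\sqrt{\log n})$ paid hires in the worst case. With any fixed number of hires, the loss is polynomial.

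Our bounds for fixed $k\ge2$ leave polylogarithmic factors undetermined, and the two constants in the threshold differ. It would be interesting to know whether the transition occurs at $(c^*+o(1))\sqrt{\log n}$ for a single constant $c^*$. Proposition 5.3 also raises the question of the optimal posted price ratio under a general matroid constraint.

## References

- BABAIOFF, M., BLUMROSEN, L., DUGHMI, S., AND SINGER, Y. 2011. Posting prices with unknown distributions. In *ICS*.
- BADANIDIYURU, A., KLEINBERG, R., AND SINGER, Y. 2012. Learning on a budget: Posted price mechanisms for online procurement. In *EC*.
- BALKANSKI, E., GARIMIDI, P., GKATZELIS, V., SCHOEPFLIN, D., AND TAN, X. 2022. Deterministic budget-feasible clock auctions. In *SODA*.
- BRUSS, F. T. 1984. A unified approach to a class of best choice problems with an unknown number of options. *Annals of Probability 12*.
- CHARALAMPOPOULOS, A., FOTAKIS, D., PATSILINAKOS, P., AND TOLIAS, T. 2025. A competitive posted-price mechanism for online budget-feasible auctions. In *EC*. arXiv:2502.18265.
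- CHARALAMPOPOULOS, A., FOTAKIS, D., AND TOLIAS, T. 2026. Repeated descent: A framework for online budget-feasible auctions. arXiv:2606.01142.
- DYNKIN, E. B. 1963. The optimum choice of the instant for stopping a Markov process. *Soviet Math. Dokl. 4*.
- EZRA, T., FELDMAN, M., AND NEHAMA, I. 2018. Prophets and secretaries with overbooking. In *EC*.
- HAMMERSLEY, J. M. 1972. A few seedlings of research. In *Sixth Berkeley Symposium on Mathematical Statistics and Probability*.
- KLEINBERG, R. AND LEIGHTON, F. T. 2003. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *FOCS*.
- PEREZ-SALAZAR, S., SINGH, M., AND TORIELLO, A. 2021. Robust online selection with uncertain offer acceptance. arXiv:2112.00842.
- PUROHIT, M., GOLLAPUDI, S., AND RAGHAVAN, M. 2019. Hiring under uncertainty. In *ICML*.
- SINGER, Y. 2010. Budget feasible mechanisms. In *FOCS*.
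- SMITH, M. H. 1975. A secretary problem with uncertain employment. *Journal of Applied Probability 12*.
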